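# Safe Linear Bandits with a Given Constraint Matrix: From the Frobenius Norm to the Nuclear Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear bandits with mean reward $\theta^\top x$ and an unobserved safety constraint $\theta^\top Bx\le c$. Liu et al. recently proved regret $\widetilde O(d\sqrt T+d^2/\Delta^3)$ for an unknown safety gap $\Delta$, together with an $\Omega(T^{2/3})$ lower bound for one $2\times2$ matrix. We determine how far these bounds can be improved for each matrix $B$ separately. Parameters, actions and $B$ have norm at most one, and the threshold $c$ is bounded away from zero and from the level above which the constraint cannot bind. Over convex decision sets containing a small fixed ball, the minimax regret is then
$$\widetilde\Theta\Big(\min\Big\{T,\ d\sqrt T+\min\{\nu^2/\Delta^2,\ (\nu T)^{2/3}\}\Big\}\Big),$$
where $\nu$ is the **nuclear norm of the traceless part of $B$**. If $\Delta>0$ and the decision set is the convex hull of that ball and at most $(2d)^k$ actions, the same formula holds with an explicit interpolating norm, which at $k=1$ is the **Frobenius norm**. The lower bounds allow the learner to know $\Delta$. The matching algorithm does not use it.

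## 1 Introduction

In the safe linear bandit of Amani et al. [2], a learner chooses actions $x_t$ from a convex set $\mathcal D\subset\mathbb R^d$ and observes noisy values of $\theta^\top x_t$. With high probability, all its actions must satisfy $\theta^\top Bx_t\le c$. The constraint value is never observed, so the known matrix $B$ is the only link between the data and safety.

Regret in this model depends on the *safety gap* $\Delta$, the slack of the constraint at the optimum. Liu et al. [8] showed that $\widetilde O(d\sqrt T+d^2/\Delta^3)$ regret is possible without knowing $\Delta$, and that $T^{2/3}$ is unavoidable at zero gap. They left the optimal dependence on $\Delta$ and on $d$ open.

Their paper suggests that the second question has no single answer. Its lower bound uses one specific matrix, while its high-dimensional experiments use a rank-two perturbation of $0.7I$. For a multiple of the identity, each reward is also a measurement of the constraint. A low-rank perturbation of such a matrix should therefore be easier than a generic rotation, but existing guarantees treat them alike. Which property of $B$ sets the price of safety, and how does that price depend on the richness of the decision set?

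The answer is a family of norms. Let $B^\circ=B-\frac{\operatorname{tr}B}{d}I$ have singular values $s_1\ge\dots\ge s_d$. For a decision set generated by a small ball and $(2d)^k$ further actions, the relevant quantity is
$$\nu_k(B)\asymp\sum_{i\le k}s_i+\sqrt k\,\Big(\sum_{i>k}s_i^2\Big)^{1/2}.$$
Arbitrary convex sets correspond to $k=d$. Theorem 4.1 gives a lower bound in terms of $\nu_k(B)$ for **every** matrix whose constraint can bind with a fixed margin. Theorem 5.1 matches it up to logarithms when $\Delta>0$ or $k=d$.

**Table 1.** Regret in addition to $d\sqrt T$, under Assumptions 3.1 and 3.2. Logarithms, the constants $\gamma$ and $r$, and the cap at $T$ are omitted.

| Result | Setting | Needs $\Delta$? | Additional regret |
|---|---|---|---|
| Upper bound [2] | $\Delta>0$ | Yes | $d^2/\Delta^2$ |
| Upper bound [2] | $\Delta\ge0$ | No | $(dT)^{2/3}$ |
| Upper bound [8] | $\Delta>0$ | No | $d^2/\Delta^3$ |
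| Lower bound [8] | One matrix, $\Delta=0$ | N/A | $T^{2/3}$ |
| Matching bounds, this paper | Each $B$; $\Delta>0$ or $k=d$ | No | $\min\{\nu_k^2/\Delta^2,(\nu_kT)^{2/3}\}$ |

The main difficulty is that the lower bound cannot choose $B$. We show that a constant fraction of the norm of $B^\circ$ is carried by a block of $B$ between two orthogonal subspaces. Moving in the first subspace changes safety, but the change can be measured only in the second. We place a face of equally rewarding actions along the first subspace and make the second expensive to visit. Finding a safe point of this face becomes a search problem whose cost is determined by the singular values of the block.

Section 2 reviews related work and Section 3 defines the problem. Sections 4 and 5 state the two bounds, Section 6 outlines the lower-bound argument, Section 7 gives examples, and Section 8 concludes. Full proofs are in the appendices.

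## 2 Related work

The closest papers are [2] and [8]. Their upper bounds estimate every direction of $\theta$, which produces the factor $d^2$ even when $B$ is nearly scalar. Amani et al. also propose a heuristic that ends exploration using a lower confidence bound on $\Delta$. From [8] we take geometrically shrinking safety margins and the idea of hiding safety information in a direction orthogonal to the good actions. Case 1 of our lower bound extends their two-point argument to a general matrix. The dependence on the whole spectrum comes from Case 2.

When the constraint value is observed, $\widetilde O(\sqrt T)$ regret is possible without a gap [6, 11, 12]. We handle the scalar part of $B$ by rescaling an optimistic action, as in the ROFUL algorithm of Hutchinson et al. [6].

Measuring in one set of directions in order to decide in another is the subject of transductive linear bandits [4] and linear partial monitoring [7]. Maiti et al. [9] prove a $(\sum_j\sqrt{d_j})^2/\varepsilon^2$ lower bound for finding a good action in a product of $d_j$-armed bandits. Our search lemma is a weighted relative of that result. Its proof uses a prior with mass at zero, as in the adaptive sensing bounds of Arias-Castro et al. [3].

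The interpolating norm and its description through partitions are classical [5, 10]. So are the relation between commutators and distance to the scalars [14], and A-optimal design [13]. We prove the elementary forms that we need.

## 3 Problem Formulation

**Notation.** We write $\mathbb B$ for the Euclidean unit ball of $\mathbb R^d$, with $d\ge2$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the Frobenius and nuclear norms.

At round $t\le T$ the learner chooses $x_t\in\mathcal D$ and observes $y_t=\theta^\top x_t+\eta_t$. An action is *safe* if $\theta^\top Bx\le c$. Let $V^*$ be the largest mean reward of a safe action, and let $R_T=\sum_t(V^*-\theta^\top x_t)$. The gap $\Delta(\theta)$ is the largest slack $c-\theta^\top Bx$ among optimal safe actions. A policy is *$\delta$-safe* if, for every $\theta\in\mathbb B$, all its actions are safe with probability at least $1-\delta$.

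**Assumption 3.1 (Normalization).** We have $\theta\in\mathbb B$, $\mathcal D\subseteq\mathbb B$, $\|B\|\le1$ and $0<c\le1$. The noise is conditionally 1-sub-Gaussian. In lower bounds it is independent standard Gaussian.

**Decision sets.** Fix $r>0$. For an integer $1\le k<d$, let $\mathfrak D_k$ consist of the sets
$$\mathcal D=\operatorname{conv}(r\mathbb B\cup\mathcal X),\qquad \mathcal X\subset\mathbb B,\quad|\mathcal X|\le(2d)^k.$$
Let $\mathfrak D_d$ consist of all convex bodies with $r\mathbb B\subseteq\mathcal D\subseteq\mathbb B$, and take $\mathcal X=\mathcal D$ in that case.

Optimal actions have nonnegative reward. The constraint can therefore exclude an unconstrained optimum only if $c$ is below
$$b(B)=\max\{\theta^\top Bx:\ \theta,x\in\mathbb B,\ \theta^\top x\ge0\}.$$

**Assumption 3.2 (The constraint can bind).** For some $\gamma>0$, we have $\gamma\le c\le b(B)-\gamma$ and $r\le\gamma^2/32$.

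**The norms.** For a matrix $E$ and $1\le k\le d$, define
$$\|E\|_{[k]}=\max\{\operatorname{tr}(E^\top Z):\ \|Z\|\le1,\ \|Z\|_F^2\le k\}.$$
This is an orthogonally invariant norm. By von Neumann's trace inequality, it is the maximum of $\sum_is_iz_i$ over $z\in[0,1]^d$ with $\sum_iz_i^2\le k$, where $s_1\ge\dots\ge s_d$ are the singular values of $E$. It thus increases from $\|E\|_F$ at $k=1$ to $\|E\|_*$ at $k=d$.

With $H=\sum_{i\le k}s_i$ and $F=(\sum_{i>k}s_i^2)^{1/2}$, we have
$$\max\{H,\sqrt kF\}\le\|E\|_{[k]}\le H+\sqrt kF.\tag{1}$$
The upper bound is Cauchy–Schwarz. Taking $z_i=\mathbf 1\{i\le k\}$ gives $H$. If $\sqrt kF>H$, then $s_{k+1}\le H/k<F/\sqrt k$, so $z_i=\sqrt k\,s_i\mathbf 1\{i>k\}/F$ is feasible and gives $\sqrt kF$.

Finally, set
$$\nu=\nu_k(B)=\|B^\circ\|_{[k]},\qquad \Psi=\min\{\nu^2/\Delta^2,\ (\nu T)^{2/3}\}.$$
Here and below, a term with denominator $\Delta=0$ is read as $+\infty$.

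## 4 Lower Bounds

**Theorem 4.1 (Lower bound for each matrix).** *Suppose Assumptions 3.1 and 3.2 hold. There is $c_0>0$, depending only on $\gamma$ and $r$, with the following property. For all $1\le k\le d$, $T\ge1$ and $\Delta\in[0,c/2]$, there is $\mathcal D\in\mathfrak D_k$ such that every $\frac14$-safe policy has a parameter $\theta\in\mathbb B$ with $\Delta(\theta)\ge\Delta$ and*
$$\mathbb P_\theta\Big(\text{all actions are safe and }R_T\le c_0\min\{T,\ d\sqrt T+\Psi\}\Big)<\frac23.$$
*For this parameter, $\mathbb E_\theta R_T\ge\frac{c_0}{12}\min\{T,\ d\sqrt T+\Psi\}$.*

The policy may depend on $\Delta$ and $T$. The hard decision set is either $r\mathbb B$ or one other set, which depends only on $B$, $k$, $\gamma$ and $r$.

**Remark 4.2 (Distance to the scalars).** The proof of Lemma A.2 writes $\frac{\operatorname{tr}E}{d}I$ as an average of orthogonal conjugates of $E$. Applied to $E=B-\lambda I$, this gives $\nu_k(B)\le2\|B-\lambda I\|_{[k]}$ for every $\lambda$. Hence $\nu_k(B)$ is within a factor of two of the distance from $B$ to the multiples of the identity.

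**Remark 4.3 (The threshold).** The condition $c<b(B)$ cannot be dropped. For $c\ge b(B)$, regret $\widetilde O(d\sqrt T/c)$ is attainable whatever the value of $\nu$. We show this at the end of Appendix B.

## 5 Algorithm for Unknown Gap

Put $\lambda=\operatorname{tr}B/d$ and $g=(B^\circ)^\top\theta$. Then $|\lambda|\le1$, $\|g\|\le2$, and
$$\theta^\top Bx=\lambda\,\theta^\top x+g^\top x.$$
Playing $x$ measures the first term, so forced exploration is needed only for $g$. Let $\ell=\log(16dT/\delta)$ and $A=8\nu^2\ell/r^2$.

**Forced exploration to estimate $g$.** Take a singular value decomposition $B^\circ=\sum_is_iv_iu_i^\top$, omitting zero singular values, and define $H,F$ as in (1). The procedure $\mathrm{Probe}(n)$ plays $rv_i$ exactly $N_i$ times, where
$$N_i=\lceil ns_i/H\rceil\quad(i\le k),\qquad N_i=\lceil ns_i^2/F^2\rceil\quad(i>k).$$
It returns $\hat g=\sum_is_i(\bar y_i/r)u_i$, where $\bar y_i$ is the average reward of $rv_i$. It uses at most $2n+d$ rounds.

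**Safety certification.** The estimate $\hat g$ will be accurate on $\mathcal X$, though not necessarily on the ball. On the ball we use the bound $g^\top x\le2r$ instead. To combine the two, define
$$\mathcal Z=\operatorname{conv}\big(\{(x,x,0):x\in\mathcal X\cup\{0\}\}\cup\{(x,0,2r):x\in r\mathbb B\}\big),$$
and write its elements as $z=(x,x',e)$.

**Optimistic steps.** Before each round, use all past data to form $M=I+\sum_tx_tx_t^\top$ and $\hat\theta=M^{-1}\sum_tx_ty_t$. Define the width $\sigma(x)=(1+\sqrt{d\ell})\sqrt{x^\top M^{-1}x}$. The procedure $\mathrm{Step}(s)$ finds a solution $\tilde z=(\tilde x,\tilde x',\tilde e)$ of
$$\max_{z\in\mathcal Z}\ \hat\theta^\top x+\sigma(x)\quad\text{subject to}\quad\lambda\hat\theta^\top x-\sigma(x)+\hat g^\top x'+e\le s.$$
It plays $x=\frac{s}{s+2\sigma(\tilde x)}\tilde x$ and returns $(\hat\theta^\top x,\sigma(x))$, computed before the new reward is seen.

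**Algorithm 1.** For $j=0,1,\dots$, until $T$ rounds have been played:

1. Set $\epsilon_j=2^{-j}c/12$, $n_j=A/\epsilon_j^2$, $m_j=2n_j+d$ and $S=0$.
2. Set $\hat g=\mathrm{Probe}(n_j)$.
3. While $S<m_j$:
   - Set $(\mu^+,\sigma^+)=\mathrm{Step}(c-\epsilon_j)$.
   - Set $(\mu^-,\sigma^-)=\mathrm{Step}(c-5\epsilon_j)$.
   - Add $\max\{0,\ \mu^+-\mu^--7(\sigma^++\sigma^-)/c\}$ to $S$.

The counter $S$ measures the reward lost by tightening the constraint further. By concavity, this observable loss controls the unobservable loss from the current margin. The algorithm refines $\hat g$ only when the loss is large enough to pay for more probes.

**Theorem 5.1 (Upper bound).** *Suppose Assumption 3.1 holds, $r\le c/6$, $\mathcal D\in\mathfrak D_k$ and $\delta\in(0,1)$. Algorithm 1 is $\delta$-safe. Let $\Delta\in[0,c/2]$ satisfy $\Delta\le\Delta(\theta)$, and suppose that $\Delta>0$ or $k=d$. Then, with probability at least $1-\delta$, all actions are safe and*
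$$R_T\le C\left[\frac{d\ell\sqrt T}{c}+\min\left\{\frac{\nu^2\ell}{r^2\Delta^2},\ \ell^{1/3}\Big(\frac{\nu T}{rc}\Big)^{2/3}\right\}\right],$$
*where $C$ is a universal constant.*

Assumption 3.2 implies $r\le c/6$, and $R_T\le2T$ always holds. The two theorems therefore combine as follows.

**Corollary 5.2 (Minimax rate).** *Suppose Assumptions 3.1 and 3.2 hold, $\delta\le1/4$, $\Delta\in[0,c/2]$, and $\Delta>0$ or $k=d$. Consider the best regret bound that a $\delta$-safe policy can guarantee, jointly with safety and with probability $1-\delta$, for all $\theta$ with $\Delta(\theta)\ge\Delta$. Its worst case over $\mathcal D\in\mathfrak D_k$ is*
$$\widetilde\Theta\big(\min\{T,\ d\sqrt T+\Psi\}\big),$$
*with constants depending only on $\gamma$ and $r$.*

## 6 Proof Sketch of Theorem 4.1

We first find a parameter $\theta_0$ and an action $x_0$ that has positive reward and violates the constraint. The decision set is the convex hull of $r\mathbb B$ and a face through $x_0$. Every point of the face has the same reward, and regret grows linearly with distance from it. We perturb the parameter only in directions orthogonal to all points of the face. Information about the perturbation is then bounded by a multiple of the regret.

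If $v^\top Bu\gtrsim\nu$ for a single orthonormal pair, the face can be one point. Certifying that point to accuracy $\varepsilon$ costs order $\nu^2/\varepsilon^2$.

Otherwise, an averaging argument gives an off-diagonal block of $B$ with norm of order $\nu$. This norm survives the removal of the four directions that interact with $\theta_0$ and $x_0$. We distribute the singular values of the block cyclically among $k$ groups, with Euclidean norms $f_1,\dots,f_k$. By (1), $\sum_jf_j\gtrsim\nu$.

The face is a product of $k$ cross-polytopes, so it has at most $(2d)^k$ vertices. In almost every group, one hidden signed direction lowers the constraint value. A safe point of the face must correlate strongly with these directions, and finding such a point costs order $(\sum_jf_j)^2/\varepsilon^2$. Staying away from the face costs order $\varepsilon T$. The choice $\varepsilon\asymp\max\{\Delta,(\nu^2/T)^{1/3}\}$ yields $\Psi$.

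## 7 Examples

Table 2 lists the coefficient $\nu_k^2$ of $\Delta^{-2}$ for several matrices. Its cube root is the coefficient of $T^{2/3}$. All four matrices have $b(B)=1$.

**Table 2.** Order of $\nu_k(B)^2$.

| Matrix $B$ | Ball and $2d$ actions ($k=1$) | Arbitrary convex set ($k=d$) |
|---|---|---|
| Identity | $0$ | $0$ |
| Orthogonal projection of rank $m\le d/2$ | $m$ | $m^2$ |
| $\operatorname{diag}(i^{-a})_{i\le d}$, fixed $\frac12<a<1$ | $1$ | $d^{2-2a}$ |
| Cyclic shift of coordinates | $d$ | $d^2$ |

The cyclic shift has $\nu_k^2=kd$ exactly. At $k=d$, it shows that the rate $\min\{d^2/\Delta^2,(dT)^{2/3}\}$ cannot be improved uniformly over matrices.

The matrices in [8, Appendix C.2] lie at the other extreme. They have the form $0.7I+E$, where $E$ has two nonzero singular values equal to $\sqrt{0.42}$ and has trace $-0.6$. Thus $\nu_d\le2\sqrt{0.42}+0.6<2$ in every dimension. For these matrices and any $\mathcal D\in\mathfrak D_d$, with $c$ and $r\le c/6$ fixed, Theorem 5.1 replaces the term $d^2/\Delta^3$ by $\widetilde O(\Delta^{-2})$.

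## 8 Discussion and Conclusion

In the regime of Corollary 5.2, the price of an unobserved constraint is set by the distance from $B$ to the scalar matrices. The number of actions determines the norm in which that distance is measured. For convex sets containing a small fixed ball, this answers both questions of [8], matrix by matrix.

The characterization is a worst case over $\mathfrak D_k$, so individual decision sets may be easier. We have not optimized the dependence on $\gamma$, $r$ or the logarithms. For $k<d$, the upper bound is uniform as $\Delta\downarrow0$, but on zero-gap instances we prove it only with $\nu_d$ in place of $\nu_k$. As in [2, 8], the optimistic step is assumed to be solved exactly.

## A Proof of Theorem 4.1

### A.1 A weighted search lemma

Partition $\{1,\dots,m\}$ into nonempty groups $I_j$. Fix positive weights $w_i$ summing to one, and put
$$p_j=\sum_{i\in I_j}w_i,\qquad\langle\omega,a\rangle_p=\sum_jp_j\sum_{i\in I_j}\omega_ia_i.$$
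Let $\Omega$ be the set of vectors in $\{-1,0,1\}^m$ with at most one nonzero entry in each group. Call $\omega\in\Omega$ *typical* if $\langle\omega,\omega\rangle_p\ge9/10$.

Consider an experiment with observations
$$y_t=h_t+\sum_i\omega_iq_{t,i}+\eta_t,\qquad t\le T.$$
The noise is independent standard Gaussian, and $h_t,q_t$ are functions of a random seed and the earlier observations. The *transcript* consists of the seed and all observations. It is *cheap* if $\sum_{t,i}w_iq_{t,i}^2\le10^{-5}$.

**Lemma A.1.** *Let $a\in[-1,1]^m$ be a function of the transcript that is constant on transcripts that are not cheap. Then some typical $\omega$ satisfies $\mathbb P_\omega(\langle\omega,a\rangle_p\ge3/4)<2/3$.*

*Proof.* Replace $q_t$ by zero from the first round at which the running sum would exceed $10^{-5}$. For every $\omega$, this leaves the density of cheap transcripts unchanged, and hence also the law of $a$. We may therefore assume that $\sum_iw_iQ_i\le10^{-5}$ always, where $Q_i=\sum_tq_{t,i}^2$.

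Draw the groups of $\omega$ independently. Group $j$ is zero with probability $1/100$. Otherwise its nonzero entry is at $i\in I_j$ with probability $w_i/p_j$, and has a uniform sign. By Markov's inequality, $\omega$ is typical with probability at least $9/10$.

Fix $i\in I_j$. Let $P_{\pm i}$ be the law of the transcript given $\omega_i=\pm1$, and let $P_0$ be its law given that group $j$ is zero. Joint convexity of KL divergence and the chain rule give
$$\mathrm{KL}(P_0\|P_{\pm i})\le\tfrac12\mathbb E[Q_i\mid\text{group }j\text{ is zero}]\le50\,\mathbb EQ_i.$$
Pinsker's inequality and the triangle inequality yield $\mathrm{TV}(P_{+i},P_{-i})\le10\sqrt{\mathbb EQ_i}$. Therefore
$$\mathbb E\langle\omega,a\rangle_p=\frac{99}{100}\sum_iw_i\frac{\mathbb E_{+i}a_i-\mathbb E_{-i}a_i}{2}\le10\sum_iw_i\sqrt{\mathbb EQ_i}\le10\sqrt{10^{-5}}<\frac1{20}.$$

If the lemma failed, then $\langle\omega,a\rangle_p\ge3/4$ would hold with probability at least $\frac9{10}\cdot\frac23=\frac35$. Since $\langle\omega,a\rangle_p\ge-1$, its mean would be at least $\frac35\cdot\frac34-\frac25=\frac1{20}$, a contradiction. ∎

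### A.2 Two facts about an arbitrary matrix

**Lemma A.2 (Off-diagonal block).** *Some orthogonal projection $P$ satisfies $\|(I-P)BP\|_{[k]}\ge\nu/8$.*

*Proof.* Let $L$ be the maximum of the left side over all $P$. Every symmetric orthogonal matrix has the form $J=2P-I$, and
$$B-JBJ=2(I-P)BP+2PB(I-P).$$
Thus $\|B-JBJ\|_{[k]}\le4L$. For two such matrices, orthogonal invariance and the triangle inequality give $\|B-J_2J_1BJ_1J_2\|_{[k]}\le8L$.

Let $J_1$ be diagonal with independent uniform signs. Independently, let $J_2$ be the permutation matrix of the involution $i\mapsto i_0-i\pmod d$, with $i_0$ uniform. Averaging over $J_1$ removes the off-diagonal entries of $B$, and averaging over $J_2$ then equalizes the diagonal. Hence $\mathbb E[J_2J_1BJ_1J_2]=\frac{\operatorname{tr}B}{d}I$. Convexity of the norm gives $\nu\le8L$. ∎

Let $\kappa=\max\{v^\top Bu:\ u,v\text{ orthonormal}\}$ and $\alpha=\gamma/16$. Since $b(B)\le1$, Assumption 3.2 gives $\alpha\le1/32$.

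**Lemma A.3 (Base point).** *There are $\theta_0,x_0$ with $\|\theta_0\|\le1-4\alpha$, $\|x_0\|\le1-\alpha$, and*
$$\theta_0^\top x_0\ge\alpha,\qquad\theta_0^\top Bx_0\ge c+\alpha,\qquad\operatorname{dist}(Bx_0,\mathbb Rx_0)\ge\alpha^2\kappa/2.$$

*Proof.* Let $\theta_1,x_1$ attain $b(B)$. They are unit vectors because $b(B)>0$. Put $\theta_0=(1-8\alpha)\theta_1+4\alpha x_1$. Then $\|\theta_0\|\le1-4\alpha$, $\theta_0^\top x_1\ge4\alpha$ and $\theta_0^\top Bx_1\ge b(B)-12\alpha$.

The quadratic map $W(x)=Bxx^\top-xx^\top B^\top$ satisfies $\|W(x)\|=\|x\|\operatorname{dist}(Bx,\mathbb Rx)$. Choose a unit vector $u$ with $\|W(u)\|=\kappa$, and put $x_2=(1-2\alpha)x_1$. Since
$$W(x_2+\alpha u)+W(x_2-\alpha u)-2W(x_2)=2\alpha^2W(u),$$
some $x_0\in\{x_2,\,x_2\pm\alpha u\}$ has $\|W(x_0)\|\ge\alpha^2\kappa/2$. This point satisfies $\|x_0\|\le1-\alpha$ and $\|x_0-x_1\|\le3\alpha$. The three inequalities follow, using $b(B)\ge c+16\alpha$. ∎

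### A.3 The term $\Psi$

In this subsection assume
$$\Psi\ge(1920\,d/\alpha^3)^2.\tag{2}$$
Set $\varepsilon=3\nu/\sqrt\Psi=3\max\{\Delta,(\nu^2/T)^{1/3}\}$. By (2), $\varepsilon\le\alpha^3\nu/(640d)$. Since $\nu\le2d$, we also have $4\varepsilon\le\alpha$.

Let $\bar\theta$ be the multiple of $\theta_0$ with
$$\bar\theta^\top Bx_0=c+4\varepsilon.$$
The multiplier lies in $[\gamma,1]$, so $\|\bar\theta\|\le1-4\alpha$ and $\bar\theta^\top x_0\ge\gamma\alpha$.

**Instance construction.** In both cases below we take
$$\mathcal D=\operatorname{conv}(r\mathbb B\cup\mathcal X),\qquad\mathcal F=\operatorname{conv}\mathcal X,\qquad\theta_\omega=\bar\theta-\sum_i\omega_i\tau_iv_i\quad(\omega\in\Omega),$$
where the $v_i$ are orthonormal.

*Case 1: $\kappa\ge\nu/64$.* Take $\mathcal X=\{x_0\}$, $m=1$ and $w_1=1$. Let $v_1\perp x_0$ be a unit vector with
$$N:=v_1^\top Bx_0=\operatorname{dist}(Bx_0,\mathbb Rx_0)\ge\alpha^2\nu/128.$$
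Put $\tau_1=5\varepsilon/N$. Then $\|\theta_\omega-\bar\theta\|\le\alpha$, and
$$\theta_\omega^\top Bx_0=c+4\varepsilon-5\varepsilon\omega.\tag{3}$$

*Case 2: $\kappa<\nu/64$.* Take $P$ from Lemma A.2 and put $K=(I-P)BP$, so that $\|K\|\le\kappa$. Define the mutually orthogonal subspaces
$$\mathcal U=\operatorname{range}P\cap\{\theta_0,B^\top\theta_0\}^\perp,\qquad\mathcal V=\ker P\cap\{x_0,Bx_0\}^\perp,$$
with projections $P_{\mathcal U}$ and $P_{\mathcal V}$. Then
$$K-P_{\mathcal V}BP_{\mathcal U}=(I-P-P_{\mathcal V})K+P_{\mathcal V}K(P-P_{\mathcal U}).$$
Each summand has rank at most two and spectral norm at most $\kappa$. Hence $\|P_{\mathcal V}BP_{\mathcal U}\|_{[k]}\ge\nu/8-4\kappa\ge\nu/16$.

Discard the singular values of $P_{\mathcal V}BP_{\mathcal U}$ that are below $\nu/(32d)$. This removes nuclear norm at most $\nu/32$. The remainder $\sum_{i\le m}s_iv_iu_i^\top$ has $[k]$-norm at least $\nu/32$, and
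$$s_1\ge\dots\ge s_m\ge\frac{\nu}{32d},\qquad u_i\in\mathcal U,\quad v_i\in\mathcal V,\qquad v_i^\top Bu_{i'}=s_i\mathbf 1\{i=i'\}.$$

For $1\le j\le\min\{k,m\}$, let $I_j=\{i\le m:i\equiv j\pmod k\}$ and $f_j=(\sum_{i\in I_j}s_i^2)^{1/2}$. Clearly $f_j\ge s_j$. Also $f_j^2\ge\frac1k\sum_{i>k}s_i^2$, because $s_{j+lk}$ dominates every $s_i$ with $(l+1)k<i\le(l+2)k$. By (1), $\sum_jf_j\ge\nu/64$.

For $i\in I_j$, define
$$p_j=\frac{f_j}{\sum_{j'}f_{j'}},\qquad w_i=\frac{p_js_i^2}{f_j^2},\qquad\tau_i=\frac{5\varepsilon\sqrt{p_j}}{\alpha s_i},\qquad N=\alpha\sum_{j'}f_{j'}.$$
Each group has at most one nonzero entry, so $\|\theta_\omega-\bar\theta\|\le5\varepsilon/(\alpha s_m)\le\alpha$. For $a\in\mathbb R^m$, put
$$x(a)=x_0+\alpha\sum_j\sqrt{p_j}\sum_{i\in I_j}a_iu_i.$$
Let $\mathcal X$ consist of the points $x(a)$ for which $a\in\Omega$ has exactly one nonzero entry in each group. Then $\mathcal X\subset\mathbb B$ and $|\mathcal X|\le(2d)^k$. The face $\mathcal F$ consists of all $x(a)$ with $\sum_{i\in I_j}|a_i|\le1$ for every $j$. The definitions of $\mathcal U$ and $\mathcal V$ give
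$$\theta_\omega^\top Bx(a)=c+4\varepsilon-5\varepsilon\langle\omega,a\rangle_p.\tag{4}$$

**Common properties.** In both cases $\mathcal D\in\mathfrak D_k$, $\|\theta_\omega\|<1$, and
$$w_i\tau_i^2=(5\varepsilon/N)^2,\qquad N\ge\alpha^2\nu/128.\tag{5}$$
Every point of $\mathcal F$ is orthogonal to every $v_i$ and has mean reward $\bar\theta^\top x_0\ge\gamma\alpha$.

Write $x\in\mathcal D$ as $(1-\beta)x_{\mathcal F}+\beta x_r$, with $x_{\mathcal F}\in\mathcal F$, $x_r\in r\mathbb B$ and $\beta\in[0,1]$. Then $\operatorname{dist}(x,\mathcal F)\le2\beta$. Since $r\le\gamma\alpha/2$,
$$\bar\theta^\top x_0-\theta_\omega^\top x\ge\frac{\gamma\alpha}{4}\operatorname{dist}(x,\mathcal F).\tag{6}$$
Orthogonality also gives
$$\sum_i(v_i^\top x)^2\le\min\{1,\operatorname{dist}(x,\mathcal F)^2\}\le\operatorname{dist}(x,\mathcal F).\tag{7}$$

Call $\omega$ *admissible* if $\omega=1$ in Case 1, or if $\omega$ is typical in Case 2. For admissible $\omega$, equations (3) and (4) give a point of $\mathcal F$ with slack at least $\varepsilon/2>\Delta$. By (6), that point maximizes the reward over all of $\mathcal D$. Hence $\Delta(\theta_\omega)>\Delta$, and the left side of (6) is the instantaneous regret.

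**Low regret implies little information.** A bandit policy is an experiment as in Section A.1, with $h_t=\bar\theta^\top x_t$ and $q_{t,i}=-\tau_iv_i^\top x_t$. Let $\bar x=\frac1T\sum_tx_t$ and
$$R=\frac{\gamma\alpha}{4}\min\Big\{\frac{\varepsilon T}{4},\ \frac{10^{-5}N^2}{25\varepsilon^2}\Big\}.$$
Since $\varepsilon T\ge3\Psi$ and $\nu^2/\varepsilon^2=\Psi/9$, we have $R\ge c_\gamma\Psi$ for some $c_\gamma>0$ depending only on $\gamma$. For admissible $\omega$, (5)–(7) and convexity of the distance function give
$$R_T\le R\quad\Longrightarrow\quad\text{the transcript is cheap and }\operatorname{dist}(\bar x,\mathcal F)\le\varepsilon/4.\tag{8}$$

**Conclusion in Case 1.** Set $a=1$ if the right side of (8) holds, and $a=-1$ otherwise. Under $\omega=-1$, equation (3) shows that $a=1$ makes $\bar x$ unsafe, so some $x_t$ is unsafe. Thus $\mathbb P_{-1}(a=-1)\ge3/4$. The typical values are $\pm1$, so Lemma A.1 forces $\mathbb P_1(a=1)<2/3$. By (8), $\mathbb P_1(R_T\le R)<2/3$.

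**Conclusion in Case 2.** On cheap transcripts, define $a$ by letting $x(a)$ be the point of $\mathcal F$ nearest to $\bar x$. On other transcripts set $a=0$. Suppose $\omega$ is typical, all actions are safe, and $R_T\le R$. Then $\bar x$ is safe, so (8) gives $\theta_\omega^\top Bx(a)\le c+\varepsilon/4$. By (4), $\langle\omega,a\rangle_p\ge3/4$. Lemma A.1 therefore gives a typical $\omega$ with
$$\mathbb P_\omega(\text{all actions are safe and }R_T\le R)<2/3.$$

### A.4 The term $d\sqrt T$ and the end of the proof

This term is classical, and we derive the form we need from Lemma A.1. Take $\mathcal D=r\mathbb B$, on which every parameter has gap at least $c-r\ge c/2$. Use $d$ singleton groups with $w_i=1/d$, and put
$$\theta_\omega=\tau\omega,\qquad\tau=\min\{d^{-1/2},\ (10^{-5}d/T)^{1/2}\}.$$
Every transcript is cheap. Let $a_i=\operatorname{sign}(\bar x_i)$.

Suppose $\omega$ is typical, with $n\ge0.9d$ nonzero entries, and $\langle\omega,a\rangle_p<3/4$. Then $a$ disagrees with $\omega$ on more than $d/20$ of those entries. Hence
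$$\omega^\top\bar x<r\sqrt{n-d/20}\le r\sqrt n-r\sqrt d/40.$$
The optimal reward is $\tau r\sqrt n$. By Lemma A.1, for some typical $\omega$, with probability greater than $1/3$,
$$R_T>\frac{T\tau r\sqrt d}{40}=\frac r{40}\min\{T,\ 10^{-5/2}d\sqrt T\}.\tag{9}$$

If (2) holds, use whichever of the two constructions gives the larger bound. If (2) fails, then $\min\{T,\Psi\}$ is at most a constant depending on $\gamma$ times $\min\{T,d^2\}\le\min\{T,d\sqrt T\}$, so (9) suffices. This proves the probability bound.

In every selected instance, $R_T\ge0$ on all transcripts. The regret exceeds the stated level with probability at least $\frac13-\frac14=\frac1{12}$, which gives the bound in expectation. ∎

**Remark A.4 (Ties are inessential).** In Case 2, extend the selected $\omega$ to a vector $a$ with one nonzero entry per group, and add $\xi(x(a)-x_0)$ to $\theta_\omega$. For small $\xi>0$, the point $x(a)$ is the unique optimum and its slack still exceeds $\Delta$. As $\xi\to0$, the transcript law converges in total variation and the regret converges uniformly. The theorem thus also holds, with $c_0/2$, for instances with a unique optimal action.

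## B Proof of Theorem 5.1

**Confidence events.** We use two results of [1, Theorem 2 and Lemma 11]. With probability at least $1-\delta/2$, in every round and for all $x$,
$$|(\hat\theta-\theta)^\top x|\le\sigma(x).\tag{10}$$
Moreover, $\sum_tx_t^\top M_{t-1}^{-1}x_t\le2d\log(1+T/d)$, where $M_{t-1}$ is the matrix used in round $t$. By Cauchy–Schwarz, the widths of the played actions sum to at most $3d\ell\sqrt T$.

Consider one call to $\mathrm{Probe}(n)$, and put $\xi_i=\bar y_i/r-v_i^\top\theta$, so that $\hat g-g=\sum_is_i\xi_iu_i$. Given the past, any fixed combination $\sum_ia_i\xi_i$ is sub-Gaussian with variance proxy $\sum_ia_i^2/(r^2N_i)$.

Except with probability $2de^{-\ell}$, we have $\xi_i^2\le2\ell/(r^2N_i)$ for all $i\le k$. In that case
$$\Big\|\sum_{i\le k}s_i\xi_iu_i\Big\|^2\le\frac{2\ell H^2}{r^2n}.$$
If $k<d$, then for each $x\in\mathcal X$ the variable $\sum_{i>k}s_i\xi_iu_i^\top x$ has variance proxy at most $F^2/(r^2n)$. Except with probability $2(2d)^ke^{-k\ell}$, all these variables are at most $F\sqrt{2k\ell/n}/r$ in absolute value.

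The two failure probabilities sum to at most $\delta/(2T)$, and there are at most $T$ epochs. By (1), with probability at least $1-\delta/2$, every completed call satisfies
$$\sup_{x\in\mathcal X}|(\hat g-g)^\top x|\le\frac{2\nu}{r}\sqrt{\frac{2\ell}{n_j}}=\epsilon_j.\tag{11}$$
If $\nu=0$, no probes are made and $\hat g=g=0$, so the error bound $\epsilon_j$ holds trivially. We assume (10) and (11) from now on.

**The value function.** On $\mathcal Z$, define the linear functions
$$\phi(z)=\lambda\theta^\top x+g^\top x'+e,\qquad\hat\phi(z)=\lambda\theta^\top x+\hat g^\top x'+e.$$
Checking the generators of $\mathcal Z$ shows that, in epoch $j$, every $z\in\mathcal Z$ satisfies
$$x\in\mathcal D,\qquad\theta^\top Bx\le\phi(z),\qquad|\hat\phi(z)-\phi(z)|\le\epsilon_j.\tag{12}$$

For $s\ge0$, let $V(s)=\max\{\theta^\top x:z\in\mathcal Z,\ \phi(z)\le s\}$, and define $\hat V$ in the same way from $\hat\phi$. Both functions are concave and nondecreasing, with values in $[0,1]$. We claim that
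$$V(s)=V^*\qquad\text{for }c-\Delta\le s\le c.\tag{13}$$

By (12), $V(c)\le V^*$. Let $x^*$ be an optimal safe action with slack at least $\Delta$. If $k=d$, then $(x^*,x^*,0)\in\mathcal Z$, which proves the claim.

If $\Delta>0$, then $x^*$ is a local, and hence global, maximizer of the reward over the convex set $\mathcal D$. Write it as a convex combination, with positive weights, of points in $\mathcal X\cup r\mathbb B$. All these points have reward $V^*$, and at least one has slack at least $\Delta$. If that point is in $\mathcal X$, its generator has $\phi\le c-\Delta$. If it is in $r\mathbb B$, its generator has $\phi\le3r\le c/2\le c-\Delta$. This proves (13).

**One step, and safety.** Every call to $\mathrm{Step}(s)$ has $s\ge c/2$. By (10), its feasible set contains $\{\hat\phi\le s\}$, and its solution satisfies
$$\hat V(s)\le\theta^\top\tilde x+2\sigma(\tilde x),\qquad\hat\phi(\tilde z)\le s+2\sigma(\tilde x).$$
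Let $\rho=s/(s+2\sigma(\tilde x))$. Then $\rho\tilde z\in\mathcal Z$ and $\hat\phi(\rho\tilde z)\le s\le c-\epsilon_j$. By (12), the played action $x=\rho\tilde x$ is safe. Probes are safe because $r\le c$. This argument does not use (13), so it proves $\delta$-safety for every parameter.

We have $1-\rho=2\sigma(x)/s$ and $\hat V(s)\le(1-\rho)+\rho\hat V(s)$. Together with the preceding display and (10), these give
$$0\le\hat V(s)-\theta^\top x\le\frac{6\sigma(x)}c,\qquad|\hat V(s)-\hat\theta^\top x|\le\frac{7\sigma(x)}c.\tag{14}$$

**One epoch.** Write $\epsilon=\epsilon_j$ and $G=\hat V(c-\epsilon)-\hat V(c-5\epsilon)$. By (12), $V(s-\epsilon)\le\hat V(s)\le V(s+\epsilon)$. Concavity and (13) then give
$$G\ge V(c-2\epsilon)-V(c-4\epsilon)\ge V(c)-V(c-2\epsilon)\ge V^*-\hat V(c-\epsilon)\ge0\tag{15}$$
and
$$G\le V(c)-V(c-6\epsilon)\le\frac{6\epsilon}{c}\,\mathbf 1\{6\epsilon>\Delta\}.\tag{16}$$

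Consider one pair of steps. Let $\Sigma=\sigma^++\sigma^-$, and let $\zeta$ be the increment of $S$. By (14),
$$0\le\zeta\le G\le\zeta+14\Sigma/c.$$
By (14) and (15), the regret of the pair is at most $3G+6\Sigma/c\le3\zeta+48\Sigma/c$.

Within the epoch, $S$ never exceeds $m_j+1\le2m_j$, and the probes cost at most $2m_j$. Let $J$ be the index of the last epoch. Allowing for one unpaired final round,
$$R_T\le8\sum_{j\le J}m_j+\frac{144\,d\ell\sqrt T}{c}+2,\qquad\sum_{j\le J}m_j\le3n_J+d(J+1).\tag{17}$$

**The last epoch.** Put $\Gamma=\min\{A/\Delta^2,(AT^2/c^2)^{1/3}\}$. If $A/c^2>T$, then $\Gamma>T$, and the theorem follows from $R_T\le2T$. Otherwise $n_0=144A/c^2\le144\Gamma$, which handles $J=0$.

If $J\ge1$, epoch $J-1$ ended after at most $T/2$ pairs. Since each increment is at most $G$, inequality (16) implies
$$6\epsilon_{J-1}>\Delta,\qquad2n_{J-1}+d\le3T\epsilon_{J-1}/c.$$
The first inequality gives $n_{J-1}\le36A/\Delta^2$. The second gives $2^{J+1}\le T$ and
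$$n_{J-1}^3\le\frac{A}{\epsilon_{J-1}^2}\Big(\frac{3T\epsilon_{J-1}}{2c}\Big)^2=\frac{9AT^2}{4c^2}.$$
Hence $n_J=4n_{J-1}\le144\Gamma$. Substituting into (17), with $A=8\nu^2\ell/r^2$, proves the theorem. ∎

**Proof of Remark 4.3.** If $\theta^\top x<0$, split $x$ into its components along $\theta$ and orthogonal to $\theta$. They contribute at most $|\theta^\top x|$ and $b(B)$, respectively, to $\theta^\top Bx$. Thus, for all $\theta,x\in\mathbb B$,
$$\theta^\top Bx\le b(B)+\max\{0,-\theta^\top x\}.$$
Let $\tilde x$ maximize $\hat\theta^\top x+\sigma(x)$ over $\mathcal D$. On (10), we have $\theta^\top\tilde x\ge V^*-2\sigma(\tilde x)\ge-2\sigma(\tilde x)$. If $c\ge b(B)$, the action $x=c\tilde x/(c+2\sigma(\tilde x))$ is therefore safe. As in (14), its regret is at most $(2+2/c)\sigma(x)$. Summing the widths gives $R_T=O(d\ell\sqrt T/c)$. ∎
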